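# Shuffling Does Not Escape Averaging: The Long-Run Limit of Library-Based Federated Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

LEAN reconciles federated LoRA adapters by shuffling rank-1 basis pairs among participants, in the hope of avoiding the damage that averaging does on heterogeneous data. We determine what it converges to. For arbitrary smooth, strongly convex losses, gradient-flow local training and large checkout rank, the deployed adapter converges in time average to *the plain average of the participants' own minimizers*. This happens for every fixed amount $\tau$ of local training per round, however small. LEAN first finds the true optimum and stays there for about $\tau^{-2}$ rounds, a time we determine up to a logarithm. The collapse onto local minimizers holds under arbitrary delays. Its cause is a determinant that local training conserves and reconciliation increases, which turns disagreement among participants into a growing effective learning rate. Retiring a $\Theta(\tau^2)$ fraction of the pairs per round prevents the collapse, and a fraction of smaller order does not. We also show that ordinary factor averaging is unstable for a related reason, at low rank, with discrete steps and for nonconvex losses.

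## 1 Introduction

In federated learning (FL), participants who cannot share their data train one model together [3]. Hu, Ding, Tang and Jermaine [1] study the fine-tuning of low-rank adapters (LoRA) [2] in a *weak federation*. Three features of that setting matter here:

- **Heterogeneous data.** The participants' losses have different minimizers.
- **No coordination.** Participants return their work after unbounded delays.
- **No final round.** Training continues indefinitely, and the model can be deployed at any moment.

Hu et al. argue that averaging is a poor way to reconcile such participants. Their method, LEAN, keeps a library of basis pairs that participants check out, train and check in. They analyze a synchronous version, assuming bounded basis norms and a step size that shrinks with the horizon. Its behavior under asynchrony and under indefinite training is left open.

We ask: *if a library is trained indefinitely, what model does it hold?*

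Existing theory suggests an answer. Local training biases the limit by an amount that vanishes with the length of local training, so a small learning rate should give a nearly optimal model forever. We show that this is false for LEAN. The library keeps a permanent trace of every disagreement in the size of its pairs. Larger pairs make local training faster, until each participant solves its own problem within a single checkout. The deployed model is then the *one-shot average* [23], which the participants could have obtained by training alone and averaging once.

Our contributions are the following:

- We identify the large-rank limit of LEAN in every dimension, with a rate. No bound on basis norms, data dissimilarity or delays is assumed (Theorem A.7).
- We show that the collapse occurs after $\tau^{-2}$ rounds, up to a logarithmic factor. We give a repair that needs no aggregation, and we find its exact order (Theorems A.7 and A.8).
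- For a scalar weight we prove a finite-rank version that remains informative for exponentially many rounds (Theorem A.9).
- We show that factor averaging also inflates its effective learning rate. For small steps, it has no stable fixed point in a given compact region where participants disagree (Theorems B.1 and B.2).

## 2 Related Work

The bias caused by local training, known as client drift [6], is well understood when the weights are trained directly. Pathak and Wainwright [7], Charles and Konečný [8] and Wang [9] characterize the biased fixed points. In those results the bias vanishes with the amount of local training, and one-shot averaging is the opposite extreme. We show that a factorized model can reach that extreme by itself.

FedIT [4] averages LoRA factors and FLoRA [5] averages their products. FSLoRA [10] trains random subsets of rank-1 components, FedRot-LoRA [11] aligns factors by rotations, and CFLoRA [12] removes the aggregation error. The convergence guarantees we know in this literature, including that of [1], concern a finite horizon. They typically use horizon-dependent steps or assume bounded factors, and our results do not contradict them.

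Conservation laws of gradient flow on factorized models are classical [13], and discretization and noise are known to break them [14, 15]. The second-order effect of local steps appears in [16, 17], and we use that expansion in Theorem B.2. Gu et al. [18] study the slow drift of local SGD on identically distributed data. Collins et al. [19] show that local steps help a two-layer linear model learn a representation.

Three ideas in our proofs come from elsewhere. Random volume-preserving maps expand unless they share an invariant structure (Furstenberg [20]). The minimum norm over a group orbit is a useful invariant (Kempf and Ness [21]). A Moreau envelope can serve as a potential (Davis and Drusvyatskiy [22]).

## 3 Background: LoRA, LEAN, One-Shot Averaging

There are $N$ participants. Participant $i$ has a loss $f_i(\Delta)$, where $\Delta\in\mathbb R^{d_1\times d_2}$ is the adapter added to a frozen weight matrix. Let $Y_i$ minimize $f_i$. We compare two models:

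$$\Delta^*=\arg\min f,\quad\text{where } f=\frac1N\sum_i f_i,\qquad\text{and}\qquad \bar Y=\frac1N\sum_iY_i .$$

The first is the goal of training and the second is the one-shot average. They differ in general when the losses have different curvatures.

LEAN stores $L$ pairs $(b_k,a_k)$. A participant checks out $r$ pairs, chosen uniformly from the *pool* of pairs not currently in use. It trains the adapter $\Delta=\frac1r\sum_k b_ka_k^T$ and checks the pairs back in. The deployed adapter is the mean of $b_ka_k^T$ over the library. We model local training as the gradient flow

$$\dot b_k=-Ga_k,\qquad \dot a_k=-G^Tb_k,\qquad G=\nabla f_i(\Delta).\tag{1}$$

Running (1) for time $\tau$ is the small-step limit of $E$ gradient steps of size $\eta$ with $\tau=\eta E/r$.

## 4 Reconciliation Revisited

### 4.1 Disagreement Raises the Learning Rate

**Two participants and one weight.** The mechanism is easiest to see for factor averaging. Take $f_1=\frac12\Delta^2$ and $f_2=\frac92(\Delta-1)^2$, so that $\Delta^*=0.9$ and $\bar Y=0.5$. Start a single pair at $(b,a)=(0,1)$, and write $(b,a)=\sqrt q\,(\sinh\psi,\cosh\psi)$.

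The flow (1) conserves $q=a^2-b^2$, keeps $\psi$ in $[0,1]$, and multiplies $|\Delta-Y_i|$ by at most $e^{-q\tau}$. If the participants finish at $\psi_1$ and $\psi_2$, averaging their factors gives

$$\psi\leftarrow\frac{\psi_1+\psi_2}2,\qquad q\leftarrow q\cosh^2\frac{\psi_1-\psi_2}2 .$$

So $q$ never decreases. If it stayed bounded, then $\psi_1-\psi_2\to0$. We would then have $|\Delta_{t+1}-Y_i|\le e^{-\tau}|\Delta_t-Y_i|+o(1)$ for both participants, which is impossible.

Hence $q\to\infty$. The locally trained adapters tend to $0$ and $1$, so $q\psi_i\to Y_i$ and $\Delta_t\to0.5$. This holds for every $\tau>0$.

### 4.2 Shuffling Is an Average of Second Moments

LEAN never averages factors. However, the evolution of the adapter under (1) depends on a checkout only through the second-moment matrix of its stacked vectors $(b_k,a_k)$. A check-in averages this matrix into that of the pool, and a large random checkout inherits the pool's matrix.

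Local training conserves the determinant of this matrix. Averaging increases the mean log-determinant, by strict concavity. The determinant therefore plays the role of $q$.

## 5 Long-Run Behavior

### 5.1 The Library Collapses to the One-Shot Average

Let the losses be smooth and strongly convex, and take $r\to\infty$ with $L/r$ and $\tau$ fixed. Let $\Delta_t$ be the deployed adapter after $t$ synchronous rounds. Theorems A.8 and A.7 give, for small $\tau$,

$$\|\Delta_t-\Delta^*\|^2\le C\big(e^{-c\tau t}+\tau^2\big)\qquad\text{for } t\le c\tau^{-2},$$

$$\frac1T\sum_{t=1}^T\|\Delta_t-\bar Y\|^2\le C(\sqrt\omega+\omega),\qquad \omega=\frac{\log(2+T)}{\tau^2T}.$$

The constants do not depend on $\tau$ or $T$. Lowering the learning rate therefore postpones the collapse without changing its endpoint. Every schedule $\tau_t=t^{-\gamma}$ with $\gamma<1/2$ also collapses.

Theorem A.7 applies to any order of check-outs and check-ins. Whatever the delays, all but a vanishing fraction of check-ins return an adapter close to the sender's own minimizer.

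For a scalar weight and any finite $r$, Theorem A.9 bounds the expected left side of the second display by

$$\frac{C\log(2+T)}{\tau}\Big(\frac1{\sqrt T}+\frac1{\sqrt r}\Big).$$

In that case a rank of $\tau^{-2}$, up to logarithms, already suffices for the collapse.

### 5.2 Retiring Basis Pairs

The repair adds one step to the check-in:

> Replace each returned pair, independently with probability $p$, by a freshly initialized pair.

This needs no averaging and no extra communication. If $p=C_1\tau^2$ for a suitable constant $C_1$, the first bound of Section 5.1 holds *for all* $t$. If $p=o(\tau^2)$, the long-run distance to $\bar Y$ still tends to zero with $\tau$.

### 5.3 Factor Averaging Is Also Unstable

Returning to FedIT does not remove the problem. Theorem B.1 treats discrete steps, low rank and nonconvex losses, under a quantitative heterogeneity condition and a large enough initialization. Within $O((\eta E)^{-2}\log\frac1{\eta E})$ rounds, either the model leaves a prescribed region or the local models spread apart by an amount independent of $\eta$.

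Theorem B.2 applies to any smooth architecture with a rescaling symmetry, including networks with LoRA in many layers.

## 6 Limitations

Our general-dimension theorems for LEAN take $r\to\infty$ at a fixed horizon, and their constants depend on the dimension and on $L/r$. If the losses depend only on a fixed projection $U^T\Delta V$, the theorems apply to that projection, and only its dimension matters. We prove an explicit finite-rank bound only for a scalar weight.

Gradient flow is an idealization. With discrete steps, the effective step size eventually meets the stability limit of gradient descent. Theorem B.1 establishes growth up to a constant effective step but does not identify the final limit. We do not analyze adaptive optimizers, weight decay or LEAN's proximal term, and we make no claim about the experiments in [1].

## 7 Conclusion

At large rank, shuffling is an average of second moments, and this average steadily raises the effective learning rate. A library that is trained indefinitely ends at the one-shot average. Retiring a $\Theta(\tau^2)$ fraction of its pairs keeps it near the true optimum.

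## References

1. E. Hu, Z. Ding, Y. Tang, C. Jermaine. LEAN: Library-based adaptation for asynchronous, federated fine-tuning. arXiv:2611.26805, 2026.
2. E. J. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
3. H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
4. J. Zhang et al. Towards building the federated GPT: Federated instruction tuning. ICASSP, 2024.
5. Z. Wang et al. FLoRA: Federated fine-tuning large language models with heterogeneous low-rank adaptations. NeurIPS, 2024.
6. S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
7. R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.
8. Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.
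9. M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.
10. W. Fang et al. Federated sketching LoRA. arXiv:2501.19389, 2025.
11. H. Zhang, D. Kim, S. Cha, H. Vikalo. FedRot-LoRA: Mitigating rotational misalignment in federated LoRA. arXiv:2602.23638, 2026.
12. Y. Ma et al. CFLoRA: Federated fine-tuning of LLMs with complementary factors for error-free aggregation. arXiv:2609.33147, 2026.
13. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
14. D. Kunin et al. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.
15. S. Pesme, L. Pillaud-Vivien, N. Flammarion. Implicit bias of SGD for diagonal linear networks. NeurIPS, 2021.
16. A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.
17. J. Lim, S. Kim, S.-M. Moon. Convergence analysis of federated learning methods using backward error analysis. AAAI, 2025.
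18. X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does local SGD generalize better than SGD? ICLR, 2023.
19. L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. FedAvg with fine tuning: Local updates lead to representation learning. NeurIPS, 2022.
20. H. Furstenberg. Noncommuting random products. Trans. Amer. Math. Soc., 1963.
21. G. Kempf, L. Ness. The length of vectors in representation spaces. Lecture Notes in Math. 732, 1979.
22. D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
23. Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.

## A Proof of Collapse

### A.1 Notation

- $\|\cdot\|$ is the Euclidean or Frobenius norm, and $n=d_1+d_2$.
- $\theta_k=(b_k,a_k)\in\mathbb R^n$ and $J=\mathrm{diag}(-I_{d_1},I_{d_2})$.
- For $H\in\mathbb R^{d_1\times d_2}$, $\hat H=\begin{pmatrix}0&H\\H^T&0\end{pmatrix}$. Note that $\hat HJ+J\hat H=0$.
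- A symmetric $n\times n$ matrix is written $X=\begin{pmatrix}P&\Delta\\\Delta^T&Q\end{pmatrix}$. It defines the self-adjoint operator $MH=PH+HQ$.
- With this notation, $\operatorname{tr}(\hat HX)=2\langle H,\Delta\rangle$ and $\operatorname{tr}(\hat H^2X)=\langle H,MH\rangle$.

### A.2 Assumptions

**Assumption A.1 (Losses).** Each $f_i$ is $\mu$-strongly convex and $\beta$-smooth. We normalize $f_i(Y_i)=0$ and put $R=\max_i\|\nabla f_i(0)\|/\mu$.

**Assumption A.2 (Library).**

- The library has $L=\ell r$ pairs, for an integer $\ell\ge N$.
- Fresh pairs are i.i.d. with finite fourth moments, $\mathbb E\,bb^T=\alpha_BI$, $\mathbb E\,aa^T=\alpha_AI$ and $\mathbb E\,ba^T=0$. We require $\nu=(\alpha_A+\alpha_B)/2>0$.
- The sequence of check-outs and check-ins is fixed but arbitrary. Each participant holds at most one checkout at a time, and trains it by (1) for a prescribed time in $[\tau,1]$.
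- Pairs are retired with probability $p\in[0,\frac12]$.

This covers the standard LoRA initialization ($\alpha_B=0$) and the clipped Gaussian initialization of [1]. LEAN itself is the case $p=0$.

In this appendix, $c$ and $C$ are positive constants that depend only on $\mu,\beta,R,n,\ell$ and $\nu$.

### A.3 Large-Rank Lemma

To a set $S$ of pairs, assign the matrix

$$X_S=\frac1{|S|}\sum_{k\in S}\theta_k\theta_k^T-\frac{\alpha_A-\alpha_B}2J .$$

Its off-diagonal block is the adapter. For fresh pairs its expectation is $\nu I$.

The flow (1) reads $\dot\theta_k=-\hat G\theta_k$. Hence $\dot X=-\hat GX-X\hat G$, or in blocks

$$\dot\Delta=-MG,\qquad \dot P=-G\Delta^T-\Delta G^T,\qquad \dot Q=-G^T\Delta-\Delta^TG.\tag{2}$$

Strong convexity gives

$$\tfrac d{ds}\operatorname{tr}X=-4\langle G,\Delta\rangle\le4\mu\|\Delta\|(R-\|\Delta\|)\le\mu R^2,\tag{3}$$

so the flow exists for all time. Moreover $X(s)=gX(0)g^T$, where $\dot g=-\hat Gg$ and $g(0)=I$. Since $\hat G$ is traceless and anticommutes with $J$,

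$$\det g=1,\qquad gJg^T=J.\tag{4}$$

The *large-rank process* is the following deterministic system. The pool starts with matrix $\nu I$. Its mass $w$ is $\ell$ minus the number of participants currently training. A check-out copies the pool's matrix, and the copy then follows (2). When a matrix $X$ is checked in to a pool of mass $w$, we set

$$\tilde X=(1-p)X+p\nu I,\qquad X_{\rm pool}\leftarrow\frac{wX_{\rm pool}+\tilde X}{w+1}.\tag{5}$$

In the *synchronous case* we have $\ell=N$, and in each round all participants check out and then all check in.

**Lemma A.3 (Large rank).** *Fix finitely many events. As $r\to\infty$, the matrices of all checkouts and of the nonempty pool converge in probability to those of the large-rank process.*

*Proof.* We use induction over events, with the additional claim that $\frac1L\sum_k\|\theta_k\|^4$ is bounded in probability. Both claims hold initially by the law of large numbers.

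Given the past, a checkout's matrix has mean $X_{\rm pool}$. Its variance is at most $1/r$ times the pool's mean fourth power. The matrix of the remaining pool is a fixed affine combination of these two matrices. In the same way, retirement has conditional mean $\tilde X$ and a conditional variance that tends to zero in probability. Merging obeys (5) exactly.

Finally, local training multiplies every pair of a checkout by the same $g$, which depends continuously on the checkout's matrix. So it preserves both claims. ∎

Sections A.4–A.7 concern the large-rank process. By Lemma A.3, their conclusions at any fixed horizon hold for the finite library, with doubled constants, with probability tending to one as $r\to\infty$.

### A.4 Persistent Bounds Lemma

The matrices $X$ will be unbounded, so we separate the growing part of the trace from the rest. For $X\succ0$ define

$$m(X)=\min_H\operatorname{tr}(e^{\hat H}X),\qquad \kappa(X)=\operatorname{tr}X-m(X).$$

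The minimum exists by coercivity, and we write $S_X=e^{\hat H}$ for a minimizer. Put $\kappa_0=2\sqrt nR$ and

$$\mathcal X=\{X\succ0:\ X\succeq\nu J,\ X\succeq-\nu J,\ \kappa(X)\le\kappa_0\}.$$

**Lemma A.4 (Persistent bounds).** *If $gJg^T=J$, then $m(gXg^T)=m(X)$. The set $\mathcal X$ is convex, contains $\nu I$, and is preserved by local training. Hence it contains every matrix of the process. On $\mathcal X$,*

$$M\succeq2\nu,\qquad \langle\Delta,M^{-1}\Delta\rangle\le n\kappa_0,\qquad \nu\operatorname{tr}S_X\le n\nu+\kappa_0.\tag{6}$$

*Proof.* A matrix $S\succ0$ satisfies $SJS=J$ exactly when $J(\log S)J=-\log S$, that is, when $S=e^{\hat H}$ for some $H$. The map $S\mapsto g^TSg$ permutes these matrices, which proves the invariance of $m$.

Suppose that $X\succ0$ and $X\succeq\pm\nu J$. Then $P,Q\succeq\nu I$, so $M\succeq2\nu$. Write a minimizer in singular value form, $H=\sum_j\varphi_ju_jv_j^T$. Put

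$$p_j=u_j^TPu_j,\qquad q_j=v_j^TQv_j,\qquad s_j=p_j+q_j,\qquad \delta_j=u_j^T\Delta v_j .$$

Then

$$\operatorname{tr}(e^{\hat H}X)-\operatorname{tr}X=\sum_j\big[s_j(\cosh\varphi_j-1)+2\delta_j\sinh\varphi_j\big].$$

Each $\varphi_j$ minimizes its own term over $\mathbb R$. With $m_j=(s_j^2-4\delta_j^2)^{1/2}$, this gives $\cosh\varphi_j=s_j/m_j$ and

$$\kappa(X)=\sum_jm_j(\cosh\varphi_j-1)=\sum_j(s_j-m_j)\le2\sum_j|\delta_j|\le2\sqrt n\,\|\Delta\|.\tag{7}$$

The inequalities $X\succeq\pm\nu J$ give $(p_j\pm\nu)(q_j\mp\nu)\ge\delta_j^2$. Averaging the two gives $p_jq_j-\delta_j^2\ge\nu^2$, so $m_j\ge2\nu$. Therefore

$$\nu\operatorname{tr}S_X=n\nu+2\nu\sum_j(\cosh\varphi_j-1)\le n\nu+\kappa(X).$$

Next, work in eigenbases of $P$ and $Q$. The entries of $M^{-1}\Delta$ are $\Delta_{jk}/(P_{jj}+Q_{kk})$, and they have modulus at most $\frac12$ because $X\succ0$. So $H'=-M^{-1}\Delta/n$ has norm at most $1$, and $e^{\hat H'}\preceq I+\hat H'+\hat H'^2$. Using $H'$ in the definition of $m$ gives

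$$\kappa(X)\ge\Big(\frac2n-\frac1{n^2}\Big)\langle\Delta,M^{-1}\Delta\rangle\ge\frac1n\langle\Delta,M^{-1}\Delta\rangle .$$

This proves (6).

The function $\kappa$ is a maximum of linear functions, so $\mathcal X$ is convex. By (7), $\kappa(\nu I)=0$. By (4), local training preserves $X\succ0$, the inequalities $X\succeq\pm\nu J$, and the value of $m$. Thus $\dot\kappa=\operatorname{tr}\dot X$. If $\kappa>\kappa_0$, then $\|\Delta\|>R$ by (7), and so $\dot\kappa\le0$ by (3). Hence $\kappa$ never exceeds $\kappa_0$. ∎

### A.5 Inflation Lemma

At the $t$-th check-in, let $X'_t$ be the new pool matrix in (5). We measure the disagreement by

$$\Xi_t=X_t'^{-1/2}\tilde XX_t'^{-1/2}-I .$$

If $w\ge1$, the corresponding matrix for the old pool is $-\Xi_t/w$. If $w=0$, then $\Xi_t=0$.

**Lemma A.5 (Inflation).** $\ \sum_{t=1}^T\|\Xi_t\|^2\le C\big(\log(2+T)+pT\big)$.

*Proof.* Let $\mathcal H$ be $w\log\det X_{\rm pool}$ plus the sum of $\log\det X$ over the current checkouts. Check-outs do not change $\mathcal H$, and by (4) neither does local training. Retirement lowers it by at most $-n\log(1-p)\le2np$.

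A merge raises $\mathcal H$ by

$$-\log\det(I+\Xi_t)-w\log\det(I-\Xi_t/w)\ \ge\ \operatorname{tr}\Xi_t-\log\det(I+\Xi_t)\ \ge\ \frac{\|\Xi_t\|^2}{2\ell},$$

where all terms are zero if $w=0$. The last step uses $0\prec I+\Xi_t\preceq\ell I$ and the inequality $x-\log(1+x)\ge x^2/(2\ell)$ for $-1<x\le\ell-1$.

Initially $\mathcal H=\ell n\log\nu$. At the $T$-th check-in, the mass-weighted total trace is at most $\ell n\nu+\mu R^2(T+N)$ by (3). The arithmetic–geometric mean inequality then gives $\mathcal H\le\ell n\log\nu+C\log(2+T)$. ∎

### A.6 Proof of Descent

Lemma A.5 says that participants come to agree *relative to the size of $X$*. They may still disagree widely in directions where $X$ is large. The next lemma gives one potential that handles both kinds of direction.

**Lemma A.6 (Potential).** *There are convex functions $\Phi_i\ge0$ on $\mathcal X$, with $\Phi_i(\nu I)\le C$, such that:*

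1. *Local training by participant $i$ does not increase $\Phi_i$. If it lasts at least $\tau$ and ends at adapter $\Delta^+$, it lowers $\Phi_i$ by at least $c\tau\|\Delta^+-Y_i\|^2$.*
2. *If $X$ and $X^\circ=X^{1/2}(I+\Xi)X^{1/2}$ lie in $\mathcal X$, then $\Phi_i(X)-\Phi_i(X^\circ)\le C\|\Xi\|(1+\|\Delta\|)$, where $\Delta$ is the adapter of $X$.*

*Proof.* For a constant $\gamma\ge1$ to be chosen, define

$$\Phi_i(X)=\min_Z\Big\{f_i(Z)+\frac\gamma2\langle\Delta-Z,M^{-1}(\Delta-Z)\rangle\Big\}=\max_\Lambda\Big\{\langle\Lambda,\Delta\rangle-\frac{\langle\Lambda,M\Lambda\rangle}{2\gamma}-f_i^*(\Lambda)\Big\},$$

where $f_i^*$ is the convex conjugate. The first form shows that $0\le\Phi_i(X)\le f_i(\Delta)$. The second is a maximum of affine functions of $X$ with a unique maximizer, so $\Phi_i$ is convex and differentiable. The optimizers satisfy

$$\Lambda=\nabla f_i(Z),\qquad M\Lambda=\gamma(\Delta-Z).$$

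Until $\gamma$ is chosen, constants do not depend on it. Put $h^2=\langle\Lambda,M\Lambda\rangle\ge2\nu\|\Lambda\|^2$. By cocoercivity, Cauchy–Schwarz and (6),

$$\frac{\|\Lambda\|^2}\beta+\frac{h^2}\gamma\le\langle\Lambda,Z-Y_i\rangle+\langle\Lambda,\Delta-Z\rangle=\langle\Lambda,\Delta-Y_i\rangle\le Ch .$$

It follows that

$$h\le C\gamma,\qquad \|\Lambda\|^2\le C\gamma,\qquad \|\Lambda\|^4\le Ch^2.\tag{8}$$

Strong convexity also gives

$$\|Z-Y_i\|\le\|\Lambda\|/\mu,\qquad \|\Delta-Y_i\|\le\|\Lambda\|/\mu+\|\Delta-Z\|.\tag{9}$$

*Part 1.* By (2) and the envelope theorem,

$$\dot\Phi_i=-\langle\Lambda,MG\rangle-\frac{\langle\Lambda,\dot M\Lambda\rangle}{2\gamma}\le-\langle\Lambda,MG\rangle+\frac2\gamma\|G\|\|\Delta\|\|\Lambda\|^2 .$$

For the first term, strong convexity gives

$$\langle\Lambda,MG\rangle=h^2+\gamma\langle\Delta-Z,G-\Lambda\rangle\ge h^2+\gamma\mu\|\Delta-Z\|^2=:\mathcal D .$$

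For the second, (9) gives $\|G\|\|\Delta\|\le C(1+\|\Lambda\|^2+\|\Delta-Z\|^2)$. By (8), the second term is then at most

$$\frac C\gamma\big(\|\Lambda\|^2+\|\Lambda\|^4+\|\Lambda\|^2\|\Delta-Z\|^2\big)\le\frac{C'}\gamma\,\mathcal D .$$

Fix $\gamma=\max(1,2C')$. Then $\dot\Phi_i\le-\mathcal D/2\le-c\|\Delta-Y_i\|^2$, by (9). Since $f_i$ decreases along the flow, $\|\Delta(s)-Y_i\|^2\ge\frac\mu\beta\|\Delta^+-Y_i\|^2$ throughout. Integrating proves Part 1.

*Part 2.* Use the maximizer $\Lambda$ for $X$ as a candidate for $X^\circ$. This gives

$$\Phi_i(X)-\Phi_i(X^\circ)\le\operatorname{tr}\Big[\Big(\frac{\hat\Lambda}2-\frac{\hat\Lambda^2}{2\gamma}\Big)(X-X^\circ)\Big]\le\|\Xi\|\Big(\frac12\|X^{1/2}\hat\Lambda X^{1/2}\|+\frac{h^2}{2\gamma}\Big).$$

Since $X\preceq X+JXJ=2\,\mathrm{diag}(P,Q)$,

$$\|X^{1/2}\hat\Lambda X^{1/2}\|^2=\operatorname{tr}(\hat\Lambda X\hat\Lambda X)\le8\langle P\Lambda,\Lambda Q\rangle\le2\|M\Lambda\|^2=2\gamma^2\|\Delta-Z\|^2 .$$

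Finally, $h$ and $\|Z\|$ are bounded by (8) and (9). ∎

We can now prove the main result.

**Theorem A.7 (Collapse).** *Suppose Assumptions A.1 and A.2 hold, and put*

$$\omega=\frac1{\tau^2}\Big(\frac{\log(2+T)}T+p\Big).$$

*In the large-rank process, let participant $i_t$ make the $t$-th check-in, returning the adapter $\Delta_t^+$. Then, for every schedule and every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\|\Delta_t^+-Y_{i_t}\|^2\le C(\sqrt\omega+\omega).$$

*In the synchronous case, the adapter $\Delta_t$ deployed after round $t$ satisfies*

$$\frac1T\sum_{t=1}^T\|\Delta_t-\bar Y\|^2\le C(\sqrt\omega+\omega).$$

*Proof.* Let $X^{(i)}$ be participant $i$'s matrix while it is training, and the pool's matrix otherwise. This is well defined, because $\ell\ge N$ makes the pool nonempty whenever someone is idle. We follow the sum $\sum_i\Phi_i(X^{(i)})$, which is nonnegative and starts below $C$. Each event affects it as follows:

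- A check-out leaves it unchanged.
- The training that ends at check-in $t$ lowers it by at least $c\tau\|\Delta_t^+-Y_{i_t}\|^2$. Unfinished training does not raise it.
- Retirement raises it by at most $p\,\Phi_{i_t}(\nu I)\le Cp$, by convexity.
- A merge moves the returning participant and the idle participants to $X'_t$. By Part 2 of Lemma A.6, this raises the sum by at most $C\|\Xi_t\|(1+\|\Delta'_t\|)$, where $\Delta'_t$ is the adapter of $X'_t$.

Let $\mathcal S=\sum_{t\le T}\|\Delta_t^+-Y_{i_t}\|^2$. By (5), $\|\Delta'_t\|\le(1-\frac1\ell)\|\Delta'_{t-1}\|+\|\Delta_t^+\|$, with $\Delta'_0=0$. Hence

$$\Big(\sum_t\|\Delta'_t\|^2\Big)^{1/2}\le\ell\Big(\sum_t\|\Delta^+_t\|^2\Big)^{1/2}\le C(\sqrt T+\sqrt{\mathcal S}).$$

Lemma A.5 gives $\sum_t\|\Xi_t\|^2\le C\tau^2\omega T$. Summing over events and applying Cauchy–Schwarz,

$$c\tau\mathcal S\le C(1+pT)+C\tau\sqrt{\omega T}\,(\sqrt T+\sqrt{\mathcal S}).$$

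Since $1+pT\le\tau^2\omega T$ and $\tau\le1$, this gives $\mathcal S/T\le C(\omega+\sqrt\omega+\sqrt{\omega\mathcal S/T})$. The first claim follows.

In the synchronous case, $\Delta_t$ is $1-p$ times the mean of the $N$ adapters returned in round $t$. The second claim follows from the first, applied to $NT$ check-ins, together with Jensen's inequality and $p^2\le\omega$. ∎

### A.7 The Early Phase and Retirement

**Theorem A.8 (Accuracy).** *Suppose Assumptions A.1 and A.2 hold. Consider the synchronous large-rank process in which all local training lasts exactly $\tau$. There are constants $\tau_0,C_1>0$ such that, for $\tau\le\tau_0$,*

$$\|\Delta_t-\Delta^*\|^2\le C\Big(e^{-2\mu\nu\tau t}+\tau^2+\frac{p^2}{\tau^2}\Big)$$

*for all $t\le1/(C_1\tau^2)$. If $p\ge C_1\tau^2$, the bound holds for all $t$.*

*Proof.* Let $X_t$ be the library's matrix, and put $x_t=m(X_t)-n\nu-\kappa_0$. Then $x_0\le0$.

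Suppose that $x_t\le1$. Then $\operatorname{tr}X_t\le n\nu+2\kappa_0+1$, so by (3) all local trajectories of this round stay in a fixed bounded set. The mean $\bar X$ of the returned matrices therefore satisfies

$$\bar X=gX_tg+O(\tau^2),\qquad g=\exp\big(-\tau\,\widehat{\nabla f(\Delta_t)}\big).$$

The matrix $g^{-1}S_{X_t}g^{-1}$ is a candidate in the definition of $m(\bar X)$, and it is bounded by (6). So $m(\bar X)\le m(X_t)+C_1\tau^2$.

Next, use $S_{\bar X}$ as a candidate for $X_{t+1}=(1-p)\bar X+p\nu I$. Since $\bar X\in\mathcal X$, (6) gives

$$x_{t+1}\le(1-p)(x_t+C_1\tau^2).$$

By induction, $x_t\le C_1\tau^2\min(t,1/p)\le1$ throughout the stated range.

In that range we have $2\nu\preceq M\preceq C$ and

$$\Delta_{t+1}=\Delta_t-\tau M\nabla f(\Delta_t)+O(\tau^2+p).$$

For small $\tau_0$, smoothness and Young's inequality give

$$f(\Delta_{t+1})\le f(\Delta_t)-\nu\tau\|\nabla f(\Delta_t)\|^2+C(\tau^2+p)^2/\tau .$$

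Now use $\|\nabla f\|^2\ge2\mu(f-f(\Delta^*))$, iterate, and apply strong convexity. ∎

### A.8 Finite Rank

**Theorem A.9.** *Let $d_1=d_2=1$ and suppose Assumption A.1 holds. Run synchronous LEAN with any finite $r$, with $p=0$ and local training time $\tau\le1$, starting every pair at $(0,1)$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E(\Delta_t-\bar Y)^2\le\frac{C\log(2+T)}\tau\Big(\frac1{\sqrt T}+\frac1{\sqrt r}\Big).$$

*Proof.* Write $(b_k,a_k)=(\sinh\psi_k,\cosh\psi_k)$. In round $t$, participant $i$ adds the same number $\varphi_{i,t}=-\int_0^\tau G\,ds$ to each of its $\psi_k$.

Let $\mathcal E_t$ be the library mean of $\cosh2\psi_k$ after round $t$. By (3), $1=\mathcal E_0\le\mathcal E_t\le1+\mu R^2t$. Since $\log^2(e+x)$ is concave for $x\ge0$, the library mean of $\psi_k^2$ is at most $C\log^2(2+T)$ for $t\le T$.

Let $V_t$ be the library variance of the $\psi_k$, and let $v_t=\operatorname{Var}_i(\varphi_{i,t})$. Let $\xi_{i,t}$ be the mean of $\psi_k$ over participant $i$'s checkout, minus the library mean, at the start of round $t$. Then

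$$V_t=V_{t-1}+v_t+2\operatorname{Cov}_i(\varphi_{i,t},\xi_{i,t})\ge V_{t-1}+\frac{v_t}2-\frac2N\sum_i\xi_{i,t}^2 .$$

Sampling without replacement gives $\mathbb E\,\xi_{i,t}^2\le\mathbb EV_{t-1}/r$. Hence

$$\sum_{t\le T}\mathbb Ev_t\le C(1+T/r)\log^2(2+T).\tag{10}$$

During local training, $|\Delta-Y_i|$ decreases to its final value $|\Delta^+_{i,t}-Y_i|$. Also $G(\Delta-Y_i)\ge\mu(\Delta-Y_i)^2$. Integrate this inequality, using the identity in (3) for the term $G\Delta$. The result is

$$\mu\tau\sum_{t\le T}\frac1N\sum_i(\Delta^+_{i,t}-Y_i)^2\le\frac{\mathcal E_0-\mathcal E_T}4+\bar Y\bar\psi_T+\sum_{t\le T}\operatorname{Cov}_i(\varphi_{i,t},Y_i),$$

where $\bar\psi_T$ is the final library mean of the $\psi_k$.

The first term on the right is nonpositive, and the second is $O(\log(2+T))$. The third has expectation at most $C(T\sum_t\mathbb Ev_t)^{1/2}$. The claim follows from (10) and Jensen's inequality. ∎

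## B Proofs for Factor Averaging

In this appendix each participant takes $E\ge2$ gradient steps of size $\eta$, and the server averages the parameters. No limit in the rank or the step size is taken, and no convexity is assumed. For vectors $z_i$ with mean $\bar z$, write $\operatorname{Var}_i(z_i)=\frac1N\sum_i\|z_i-\bar z\|^2$.

### B.1 Growth of the Effective Learning Rate

Let $\Delta=BA^T$ with $r\le d_2$ columns. Put $\tau=\eta E$ and $D=A^TA-B^TB$.

**Theorem B.1.** *Let the $f_i$ be $\beta$-smooth, and let $\mathcal U$ be a bounded set of adapters. Suppose that for all $\Delta\in\mathcal U$ and all unit vectors $v$,*

$$\operatorname{Var}_i\big(\nabla f_i(\Delta)v\big)\ge\sigma^2>0,\qquad 2\|\nabla f(\Delta)v\|^2\le(E-1)\sigma^2 .$$

*There are $\lambda,c,C>0$, depending only on $\beta$, $\sigma$ and the bounds on $\|\Delta\|$ and $\|\nabla f_i\|$ over $\mathcal U$, with the following property. If $D_0\succeq\lambda I$ and $\tau\|A_0\|_{\rm op}^2\le c$, then at some round $t\le C\tau^{-2}\log(1/\tau)$ one of the following holds:*

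1. *$\Delta_t\notin\mathcal U$.*
2. *$\tau\|A_t\|_{\rm op}^2\ge c/4$, and the locally trained adapters have variance at least $(\sigma c/8)^2$.*

*Proof.* We take $c\le\frac12$ small and $\lambda\ge1$ large. Implied constants do not depend on either. Consider a round that starts with $\Delta\in\mathcal U$, $D\succeq\lambda I$ and $\tau\|A\|_{\rm op}^2\le c$. Then $A^TA\succeq\lambda I$, so $B=\Delta A(A^TA)^{-1}$ has norm $O(\lambda^{-1/2})$.

Let $B_e,A_e,G_e$ be one participant's factors and gradient after $e\le E$ steps. Induction on $e$ gives

$$\|A_e\|_{\rm op}\le2\|A\|_{\rm op},\qquad \|B_e-B\|=O(\tau\|A\|_{\rm op})=O(\lambda^{-1/2}),$$

$$\|A_e-A\|=O(\tau\lambda^{-1/2}),\qquad \|G_e-G_0\|=O(\tau\|A\|^2_{\rm op})=O(c).$$

Fix a unit vector $x\in\mathbb R^r$ and put $y=Ax$, so that $\|y\|^2\ge x^TDx\ge\lambda$. These bounds imply

$$G_eA_ex=G_0y+O(c\|y\|),\qquad (B_E-B)x=-\tau\big(G_0y+O(c\|y\|)\big).\tag{11}$$

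In one local step the first-order changes of $D$ cancel, so $x^TDx$ falls by at most $\eta^2\|G_eA_ex\|^2$. Averaging the factors then adds exactly $\operatorname{Var}_i(B_Ex)-\operatorname{Var}_i(A_Ex)$ to the mean of $x^TDx$. The new matrix $D'$ therefore satisfies

$$\frac{x^T(D'-D)x}{\tau^2}\ge\Big(1-\frac1E\Big)\operatorname{Var}_i(G_0y)-\frac{\|\nabla f(\Delta)y\|^2}E-O(c+\lambda^{-2})\|y\|^2\ge\frac{\sigma^2}8\|y\|^2 .$$

Hence $D'\succeq(1+\sigma^2\tau^2/8)D$.

Since $\|A\|_{\rm op}^2\ge\lambda_{\min}(D)$, within the stated time either the adapter leaves $\mathcal U$ or $\tau\|A\|_{\rm op}^2$ reaches $c/4$. At the first round where it does, it is still at most $c$, because $\|A\|_{\rm op}$ at most doubles in a round.

Suppose $\Delta\in\mathcal U$ at that round, and let $v$ be a top left singular vector of $A$. By (11),

$$(B_EA_E^T-\Delta)v=(B_E-B)A^Tv+B_E(A_E-A)^Tv=-\tau\|A\|_{\rm op}^2\big(G_0v+O(c+\lambda^{-2})\big).$$

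The standard deviation of this vector over participants is at least $\frac c4\cdot\frac\sigma2$. ∎

### B.2 No Stable Compromise

**Theorem B.2.** *Let $F_1,\dots,F_N$ be $C^4$ functions of a parameter vector $\theta$. Suppose that $F_i(e^{s\Omega}\theta)=F_i(\theta)$ for a symmetric matrix $\Omega$ and all $s$, $\theta$, $i$. Fix $E\ge2$ and a compact set $\Theta$ on which $\sum_i\|\Omega\nabla F_i\|^2>0$. Then, for all sufficiently small $\eta$, every fixed point of federated averaging in $\Theta$ is linearly unstable.*

For LoRA, $\Omega$ is $-1$ on the entries of each $B$ and $+1$ on those of each $A$. The hypothesis on $\Theta$ then says only that the participants are not all stationary at the same point.

*Proof.* Define

$$\tilde F=\frac1N\sum_i\Big(F_i-\frac{\eta(E-1)}4\|\nabla F_i\|^2\Big).$$

By Taylor expansion, one round is the map $\Psi(\theta)=\theta-\eta E\nabla\tilde F(\theta)+O(\eta^3)$. The error bound is uniform on $\Theta$ and also holds for first derivatives. At a fixed point, therefore, $\nabla\tilde F=O(\eta^2)$.

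Invariance gives $\nabla F_i(e^{s\Omega}\theta)=e^{-s\Omega}\nabla F_i(\theta)$. Differentiating $\tilde F(e^{s\Omega}\theta)$ twice at $s=0$, we obtain

$$\langle\Omega\theta,\nabla^2\tilde F\,\Omega\theta\rangle+\langle\nabla\tilde F,\Omega^2\theta\rangle=-\frac{\eta(E-1)}N\sum_i\|\Omega\nabla F_i\|^2 .$$

So at a fixed point, $\nabla^2\tilde F$ has an eigenvalue at most $-c\eta$, with $c>0$ uniform over $\Theta$. The Jacobian of $\Psi$ is thus within $O(\eta^3)$ of a symmetric matrix that has an eigenvalue at least $1+c\eta^2$. By the Bauer–Fike theorem and continuity of eigenvalues, the Jacobian has an eigenvalue of modulus at least $1+c\eta^2-O(\eta^3)>1$. ∎
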